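\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}

\begin{document}

\title[The width of shallow spectral networks]{The width of shallow spectral networks for Hammerstein integral operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spectral neural integral equation replaces the quadrature in a nonlinear integral operator by a neural network acting on Chebyshev coefficients up to degree $N$. One hidden layer is known to approximate the projected operator on the unit ball of the uniform norm, and we ask how wide this layer has to be. Consider a Hammerstein kernel $K(t,s)g(y)$, where $K$ is smooth and nonzero and $g$ has exactly $r>1/2$ derivatives in $L^2$, in the Littlewood--Paley sense. We prove that for $n\geq N\geq N_0(K)$ the least error with $n$ hidden units is $(N/n)^{r+1/2}$, up to powers of $\log n$. The lower bound allows arbitrary weights and a different continuous activation in each unit. The upper bound is attained by a Monte Carlo quadrature rule with $n$ frozen nodes. For these operators, then, one hidden layer improves on quadrature by logarithmic factors at most. Depth can do much better. For the kernel $\max(y,0)$ the shallow rate is $(N/n)^2$, while a deep ReLU network reaches accuracy $\epsilon$ with $N\log^{O(1)}(N/\epsilon)$ weights.
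\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Nonlinear integral equations describe systems with memory or with interactions at a distance, such as neural fields \cite{Amari}. Neural integral equations \cite{NIE} learn the integral operator of such a system from data. Their training is expensive, because each step evaluates the operator many times and each evaluation requires a quadrature.

Zappala \cite{Zap} proposed to remove the quadrature by learning the operator in the spectral domain. In his model a network maps the Chebyshev coefficients of the unknown to those of the integrand, and a fixed matrix then integrates. His Lemma~3.8 concerns the approximation of the projected operator $P_NT$ by such models, and his Remark~3.9 observes that on a closed ball a single hidden layer is enough. Neither statement bounds the size of the network. It has therefore remained open whether the work of the quadrature disappears, or is only moved into the hidden layer.

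In this article we answer this question for Hammerstein kernels $K(t,s)g(y)$, with $K$ continuous and nonzero and $g$ H\"older continuous. Errors are uniform over the polynomials of degree at most $N$ that are bounded by one, and the width satisfies $n\geq N\geq N_0(K)$. Our results are the following.
\begin{itemize}
\item Up to logarithms and a remainder $n^{-A}$, every model with one hidden layer has error at least $m^{-1/2}$ times the local $L^2$ norm of the part of $g$ at frequency $m\approx n/N$ (Theorem~\ref{thm:lower}). The weights and the continuous activations are unrestricted.
\item If $K$ is smooth and $g$ has $r>1/2$ derivatives in $L^2$, a Monte Carlo rule with $n$ nodes has error at most $(N/n)^{r+1/2}$, up to logarithms (Theorem~\ref{thm:upper}). When the smoothness of $g$ is exactly $r$, the two bounds match in both $N$ and $n$ (Corollary~\ref{cor:sharp}).
\item The restriction to one hidden layer cannot be dropped. For the kernel $\max(y,0)$, a deep ReLU network has error $\epsilon$ with $N\log^{O(1)}(N/\epsilon)$ weights (Theorem~\ref{thm:deep}).
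\end{itemize}

The lower bounds of \cite{LS} for operator learning concern general Lipschitz or $C^r$ operators. Liu and Shen \cite{LiuShen} bound from above the number of ReLU parameters for an integral operator of Hammerstein type, and prove lower bounds for classes of H\"older maps. For sums of arbitrary ridge functions, sharp rates are known for Sobolev classes in a fixed dimension \cite{Mai,GSSV}. Exponential depth separations \cite{ES,SRV,Prod} use specially constructed targets. None of these results determines the width needed for a given integral operator as $N$ grows. The closest idea we know is due to Oskolkov \cite{Osk}, who related mean square ridge approximation on the disc to quadrature formulas for trigonometric polynomials.

The main difficulty is the factor $N$. The operator splits into about $N$ local problems, and we have to show that their costs add, although each hidden unit sees all of them and units with huge weights may cancel one another. We use three known tools. Ridge functions are annihilated by homogeneous differential operators \cite{Pin}. Their Fourier transforms are supported on lines, which is the starting point of \cite{ES}. Finally, Carath\'eodory's theorem produces quadrature rules, as in Tchakaloff's theorem \cite{Tch}. The new step, in Lemmas~\ref{lem:nodes} and \ref{lem:flow}, combines them through a flow of product measures.

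\section{Methods}\label{sec:methods}

We study the operators
\[
T(y)(t)=\int_{-1}^{\alpha(t)}G(y(s),t,s)\,ds,\qquad t\in[-1,1],
\]
with $\alpha(t)=1$ (Fredholm) or $\alpha(t)=t$ (Volterra). We write $C_l$ for the Chebyshev polynomials of the first kind, $X_N$ for the polynomials of degree at most $N$, and $\B_N=\{y\in X_N:\|y\|_\infty\leq1\}$. The Chebyshev projection $P_N$ onto $X_N$ has norm at most $C\log 2N$ on $C[-1,1]$. The letters $c,C$ denote positive constants that may depend on the kernel, but not on $N$ or $n$.

\begin{definition}
A \emph{shallow model of width $n$} is a map on $X_N$ of the form
\[
\Psi(y)(t)=\sum_{i=1}^n\sigma_i(\ell_i(y),t),
\]
where the $\ell_i$ are linear forms and the $\sigma_i:\R\times[-1,1]\to\R$ are continuous. We set
\[
E_{N,n}(T)=\inf_\Psi\,\sup_{y\in\B_N}\|P_NT(y)-\Psi(y)\|_\infty .
\]
\end{definition}

The approximants in \cite[Lemma~3.8]{Zap} are $P_N\mathfrak IF_N+g_N$, where $\mathfrak I$ is the linear spectral integration. If the networks $F_N$ and $g_N$ have one hidden layer each and $n$ units in total, this is a shallow model of width $n$, whether or not $t$ is among their inputs. A quadrature rule with nodes $s_1,\dots,s_n$ is the special case $\ell_i(y)=y(s_i)$.

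We say that $T$ is a \emph{Hammerstein operator} if $G(u,t,s)=K(t,s)g(u)$, where $K$ is continuous and not identically zero on $\{s\leq\alpha(t)\}$, and $g:\R\to\R$ is H\"older continuous with compact support. The support condition is harmless, since $E_{N,n}(T)$ only depends on $g|_{[-1,1]}$. By completeness of the Chebyshev system, there is an index $l_0$ for which the continuous function
\begin{equation}\label{eq:w}
w(s)=\frac1\pi\int_{\{t:\,\alpha(t)\geq s\}}\frac{K(t,s)C_{l_0}(t)}{\sqrt{1-t^2}}\,dt
\end{equation}
is not identically zero. We put $N_0=\max(1,l_0)$. For $K=1$ we can take $N_0=1$.

Next we fix some auxiliary functions. We write $\hat h(\omega)=\int h(z)e^{-\mathrm i\omega\cdot z}dz$, and $|\cdot|$ is the maximum norm on $\R^2$. Suppose that $\hat h$ is supported in a fixed bounded set and that its pure partial derivatives of each order $l$ are bounded by $C(C\lambda)^l(l!)^2$. Integrating by parts $l$ times and optimizing over $l$ gives
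\begin{equation}\label{eq:decay}
|h(z)|\leq Ce^{-c\sqrt{|z|/\lambda}}.
\end{equation}
Choose an even function $0\leq\vartheta\leq1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, with $|\vartheta^{(l)}|\leq C^l(l!)^2$; see \cite[\S1.3--1.4]{Hor}. Define
\[
\hat\varphi(\omega)=\vartheta(\omega/2)-\vartheta(\omega),\qquad
\widehat{\Delta_mg}(\omega)=\hat\varphi(\omega/m)\hat g(\omega).
\]
Then $\hat\varphi$ is supported in $1\leq|\omega|\leq4$, and $\hat\varphi(2)=1$.

\begin{definition}
The function $g$ has \emph{smoothness $r$} if $\|\Delta_mg\|_{L^2(\R)}\leq Cm^{-r}$ for all $m\geq1$, that is, if $g$ lies in the Besov space $B^r_{2,\infty}$. Its smoothness is \emph{exactly $r$} if, in addition, there is a compact interval $U\subset(-1,1)$ with $\|\Delta_mg\|_{L^2(U)}\geq cm^{-r}$ for all large powers of two $m$.
\end{definition}

Let $\phi$ be the square of the inverse Fourier transform of $\vartheta(8\omega)$, normalized to have integral one. It is even, nonnegative, and positive on $[-1,1]$. Moreover $\phi(x)\leq Ce^{-c\sqrt{|x|}}$, and $\hat\phi$ vanishes outside $(-\frac12,\frac12)$. For an integer $d\geq1$ put
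\[
\Pi_d(s,s')=\frac1\pi\sum_{l\in\mathbb Z}\hat\phi(l/d)\,C_{|l|}(s)C_{|l|}(s').
\]
This polynomial has degree less than $d/2$ in each variable. Poisson summation gives $\Pi_d(\cos\theta,\cos\eta)=d\sum_\pm\sum_l\phi(d(\theta\pm\eta+2\pi l))$. Hence, for $s,s'\in[-1,1]$,
\begin{equation}\label{eq:Pi}
0\leq\Pi_d(s,s')\leq Cd\,e^{-c\sqrt{d|s-s'|}},\qquad
\int_0^\pi\Pi_d(s,\cos\eta)\,d\eta=1 .
\end{equation}

\section{Theoretical framework and approximation limits}\label{sec:lower}

The comparison between a spectral network and a quadrature rule leads to three questions.

\begin{question}\label{q1}
How small can $E_{N,n}(T)$ be, given that hidden units may use linear forms other than point values?
\end{question}

\begin{question}\label{q2}
Does a quadrature rule with $n$ nodes come close to this error?
\end{question}

\begin{question}\label{q3}
Can a network with more layers do better?
\end{question}

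This section is devoted to Question~\ref{q1}.

\begin{theorem}\label{thm:lower}
Let $T$ be a Hammerstein operator, $U\subset(-1,1)$ a compact interval, and $A>0$. There are $c>0$ and $n_0$ such that
\[
E_{N,n}(T)\geq\frac{c\,\|\Delta_mg\|_{L^2(U)}}{\sqrt m\,\log^3n}-n^{-A}
\]
whenever $n\geq n_0$, $N_0\leq N\leq n$ and $\frac nN\log^{10}n\leq m\leq n^2$.
\end{theorem}

We will test the model on polynomials that are nearly affine on each of $J$ blocks, where $J$ is $N$ up to logarithms. From the hidden layer we extract $n+1$ nodes, each belonging to a single block. We then build two product distributions of inputs whose difference avoids these nodes. The model has almost the same mean under both distributions, and the operator does not.

Until the end of the proof, $n$ is large. A quantity is \emph{negligible} if it is $O(n^{-A'})$ for every $A'$, uniformly in $N$, $m$ and the model. Set
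\[
L=\lceil\log n\rceil^3,\quad J=\max(1,\lfloor N/L\rfloor),\quad D=\lceil12n/J\rceil,\quad k=2LD .
\]
Any quantity bounded by $n^Ce^{-c\sqrt L}$ is negligible. Since $N/(2L)\leq J\leq n$, the even integer $k$ satisfies $L\leq k\leq52L^2n/N$.

Fix a shallow model $\Psi$. The functional $\psi\mapsto\frac1\pi\int\psi\,C_{l_0}(1-t^2)^{-1/2}dt$ has norm at most one and takes the same value on $\psi$ and $P_N\psi$. Applied to $P_NT(y)$ and to $\Psi(y)$, it gives
\[
F(y)=\int_{-1}^1w(s)g(y(s))\,ds,\qquad R(y)=\sum_{i=1}^n\bar\sigma_i(\ell_i(y)),
\]
with $w$ as in \eqref{eq:w} and $\bar\sigma_i$ continuous. It is enough to bound $\epsilon=\sup_{\B_N}|F-R|$ from below. We may assume $\epsilon\leq1$, so that $|R|\leq C$ on $\B_N$. This is the only information on the size of the weights that we use.

After a change of sign, $w\geq c$ on some interval $I\subset[-1,1]$. Divide $I$ into $J$ equal parts, and let $x_j$ be the increasing affine function that maps the $j$th part onto $[-2,2]$. Extending the first and last parts to $-1$ and $1$ gives a partition $I_1,\dots,I_J$ of $[-1,1]$. If $J=1$ put $v_1=1$. Otherwise $N/J\geq L$, and we put
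\[
v_j(s)=\int_{\{\eta\in[0,\pi]:\,|x_j(\cos\eta)|\leq3/2\}}\Pi_N(s,\cos\eta)\,d\eta .
\]
In both cases $\deg v_j\leq N-1$, and \eqref{eq:Pi} gives the following on $[-1,1]$. We have $0\leq v_j\leq1$ and $|v_jx_j|\leq B:=8/|I|$. The function $1-v_j$ is negligible where $|x_j|\leq1$, and $v_j$ and $v_jx_j$ are negligible outside $I_j$.

Let $\delta=\operatorname{dist}(U,\{\pm1\})/(7+6B)$, $M=\delta m$ and $\Omega_l=[-lM,lM]^2$. The assumption on $m$ gives
\begin{equation}\label{eq:M}
Lk\leq M\leq n^2 .
\end{equation}
We may assume that $\Delta_mg$ does not vanish identically on $U$. Covering $U$ by intervals of radius $\delta$, we find $u_0\in U$ such that the function $h(a)=\Delta_mg(u_0+a/m)\,1_{\{|a|\leq M\}}$ satisfies
\begin{equation}\label{eq:h}
\|h\|_2\geq c\sqrt m\,\|\Delta_mg\|_{L^2(U)}>0 .
\end{equation}
For $z=(z_1,\dots,z_J)$ with $z_j=(a_j,b_j)\in\R^2$, our test input is
\[
y_z=u_0+\frac1m\sum_{j=1}^Jv_j\,(a_j+b_jx_j)\in X_N .
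\]
If $z\in\Omega_6^J$, then $|y_z-u_0|\leq\delta(7+6B)$, so $y_z\in\B_N$.

We first extract the nodes. For a polynomial $q$ of degree at most $k$, let $q^*(\omega)=\omega_1^kq(\omega_2/\omega_1)$ be its homogenization. For each $j$, divide a copy of $[-1,1]$ into $D$ equal intervals, which we call the \emph{cells of block $j$}.

\begin{lemma}\label{lem:nodes}
There are real polynomials $q_1,\dots,q_J$ of degree at most $k$, and a set of at least $JD/2$ cells, called \emph{good}, with the following properties.
\begin{enumerate}
\item[(a)] The operator $\mathcal L=\sum_jq_j^*(-\mathrm i\partial_{z_j})$ annihilates $z\mapsto R(y_z)$ in the sense of distributions.
\item[(b)] The function $q_j-1$ is negligible on the good cells of block $j$.
\item[(c)] $|q_j^*(\omega)|\leq n^C|\omega|^k$ for all $\omega\in\R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell_i(y_z)=\ell_i(u_0)+\sum_j\xi_{ij}\cdot z_j$ with $\xi_{ij}\in\R^2$. The symbol of $\mathcal L$ is homogeneous, so (a) holds as soon as
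\begin{equation}\label{eq:vanish}
\sum_jq_j^*(\xi_{ij})=0\qquad(i=1,\dots,n).
\end{equation}
For $x'\in[-2,2]$ let $\psi_{x'}(x)=\Pi_k(x/2,x'/2)$, and let $W(j,x')=(\psi_{x'}^*(\xi_{ij}))_{i\leq n}\in\R^n$. By \eqref{eq:Pi}, $\int_0^\pi\psi_{2\cos\eta}\,d\eta$ is the constant polynomial $1$. Therefore
\[
\Big(\sum_j1^*(\xi_{ij})\Big)_{i\leq n}=\sum_j\int_0^\pi W(j,2\cos\eta)\,d\eta .
\]
The right side is $\pi J$ times a point in the convex hull of the compact range of $W$. By Carath\'eodory's theorem it equals $\sum_{l=0}^n\lambda_lW(j_l,x'_l)$, where $\lambda_l\geq0$ and $\sum\lambda_l=\pi J$. Thus the polynomials
\[
q_j=1-\sum_{l:\,j_l=j}\lambda_l\psi_{x'_l}
\]
satisfy \eqref{eq:vanish}.

Call a cell of block $j$ good if its distance from each node $x'_l$ with $j_l=j$ is at least $2/D$. A node excludes at most three cells, and $3(n+1)\leq JD/2$. Since $k/D=2L$, property (b) follows from \eqref{eq:Pi}.

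On $[-2,2]$ we have $|q_j|\leq CJk$. For $|x|\geq2$, the extremal property of Chebyshev polynomials gives $|q_j(x)|\leq CJk\,|C_k(x/2)|\leq CJk|x|^k$. These two bounds give (c).
\end{proof}

Let $\gamma_j$ be the sum, over the good cells of block $j$, of the copies of $\vartheta$ obtained by mapping $[-2,2]$ affinely onto the cell. Then
\begin{equation}\label{eq:gamma}
0\leq\gamma_j\leq1,\qquad|\gamma_j^{(l)}|\leq(CD)^l(l!)^2,\qquad\sum_j\int\gamma_j\geq cJ .
\end{equation}
Put $\Gamma=LM\|h\|_2$. For $\tau\geq0$, define $\kappa_j^\tau$ on $\R^2$ by
\begin{equation}\label{eq:kappa}
\hat\kappa_j^\tau(\omega)=\Gamma^{-1}e^{-\tau\omega_1^k}\,\hat h(\omega_1)\hat\varphi(\omega_1)\,\gamma_j(\omega_2/\omega_1),
\end{equation}
and let $\kappa_j^\infty=0$. These are real Schwartz functions with integral zero. On the support of $\hat\kappa_j^\tau$ we have $1\leq|\omega|=|\omega_1|\leq4$. The next lemma dominates the whole family by one density of lower frequency.

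\begin{lemma}\label{lem:major}
The following hold for each $j$, uniformly in $\tau\geq0$.
\begin{enumerate}
\item[(a)] The functions $\kappa_j^\tau$ and $\tau\partial_\tau\kappa_j^\tau$ have negligible $L^1$ and $L^2$ norms outside $\Omega_2$. Moreover $\|\kappa_j^0\|_1\leq C/L$.
\item[(b)] There is a probability density $\mu_j$, independent of $\tau$, with $|\kappa_j^\tau|\leq\mu_j$ on $\Omega_2$. Its Fourier transform is supported in $|\omega|\leq\frac12$, and its $L^1$ and $L^2$ norms outside $\Omega_4$ are negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $j$. We have $\kappa^\tau(a,b)=\Gamma^{-1}\int h(a')Y(a-a',b)\,da'$, where
\[
\hat Y(\omega)=e^{-\tau\omega_1^k}\hat\varphi(\omega_1)\gamma(\omega_2/\omega_1).
\]
On a complex disc of radius $1/(2k)$ around a real $\omega_1$ with $|\omega_1|\geq1$, we have $|\arg\zeta^k|\leq\pi/4$. There both $e^{-\tau\zeta^k}$ and $\tau\zeta^ke^{-\tau\zeta^k}$ are bounded by one, so their $l$th derivatives at $\omega_1$ are at most $l!(2k)^l$. For $|\omega_2|\leq|\omega_1|$, $|\omega_1|\geq1$ and $l\geq1$, the chain rule and \eqref{eq:gamma} give
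\[
|\partial_{\omega_1}^l\gamma(\omega_2/\omega_1)|\leq\sum_{i=1}^l\frac{l!}{i!}\binom{l-1}{i-1}\|\gamma^{(i)}\|_\infty\leq(CD)^l(l!)^2 ,
\]
and the same final bound holds for $\partial_{\omega_2}^l$. By the Leibniz rule, \eqref{eq:decay} applies to $Y$ and to $\tau\partial_\tau Y$ with $\lambda=k$. Now $h$ is supported in $[-M,M]$ and $\|h\|_1\leq\Gamma$. Hence $|\kappa^\tau(z)|+|\tau\partial_\tau\kappa^\tau(z)|\leq Ce^{-c\sqrt{|z|/k}}$ outside $\Omega_2$, and the tails are negligible by \eqref{eq:M}. Plancherel's theorem gives $\|\kappa^0\|_2\leq C\|h\|_2/\Gamma=C/(LM)$. The Cauchy--Schwarz inequality on $\Omega_2$ completes (a).

For (b), write $\kappa^\tau=Z^\tau*\kappa^0$ with $\hat Z^\tau(\omega)=e^{-\tau\omega_1^k}\vartheta(\omega_1/4)\vartheta(\omega_2/4)$. This is a product of two functions of one variable, each supported in $[-8,8]$, bounded by one, and of total variation at most $C$. Therefore
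\[
|Z^\tau(a,b)|\leq CZ(a,b),\qquad Z(a,b)=(1+|a|)^{-1}(1+|b|)^{-1}.
\]
The function $S=Z*|\kappa^0|$ thus satisfies $|\kappa^\tau|\leq CS$. It also satisfies $S(z+z')\geq S(z)/4$ for $|z'|\leq1$, because $Z$ does. Since $\phi>0$ on $[-1,1]$, there is a constant $C'$ such that
\[
\tilde\mu=C'\,(S1_{\Omega_3})*(\phi\otimes\phi)
\]
dominates every $|\kappa^\tau|$ on $\Omega_2$. The integral of $Z$ over any translate of $\Omega_3$ is at most $C\log^2n$. Hence $\int\tilde\mu\leq CL^{-1}\log^2n\leq1$, and we take $\mu=\tilde\mu+(1-\int\tilde\mu)\,\phi\otimes\phi$. This is the convolution of $\phi\otimes\phi$ with a probability measure on $\Omega_3$, which gives the remaining claims.
\end{proof}

We also need a cutoff that can be differentiated $k$ times at polynomial cost. We use repeated convolution, as in \cite[\S1.3]{Hor}. Let $k'=2k+2$, and let $\chi_1$ be the convolution of $1_{[-5M,5M]}$ with the uniform probability densities on $[-k'/l,k'/l]$, for $l=1,\dots,k'$. By \eqref{eq:M} these half-widths sum to at most $M$. So $\chi=\chi_1\otimes\chi_1$ takes values in $[0,1]$, equals one on $\Omega_4$, and is supported in $\Omega_6$. For $0\leq l\leq k'$, the first $l$ convolution factors give
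\[
\binom{k'}l|\zeta|^l|\hat\chi_1(\zeta)|\leq\frac{(k'|\zeta|)^l}{l!}|\hat\chi_1(\zeta)|\leq10M .
\]
Summing over $l$ yields $(1+|\zeta|)^{k'}|\hat\chi_1(\zeta)|\leq10M(k'+1)$, and therefore
\begin{equation}\label{eq:chi}
\int_{\R^2}(1+|\zeta|)^{2k}|\hat\chi(\zeta)|\,d\zeta\leq n^C .
\end{equation}
In particular $\chi$ is of class $C^{2k}$. For $0\leq\tau\leq\infty$ define
\[
\nu_j^\tau=\mu_j+\kappa_j^\tau,\qquad\Theta^\tau(z)=\prod_{j=1}^J(\chi\nu_j^\tau)(z_j).
\]
By Lemma~\ref{lem:major}, $\nu_j^\tau$ has integral one and a negligible negative part. So the integral and the $L^1$ norm of $\chi\nu_j^\tau$ differ negligibly from one. Consequently, any product of these factors in distinct variables has $L^1$ norm at most $2$.

\begin{lemma}\label{lem:flow}
The integral $\int R(y_z)\,(\Theta^0-\Theta^\infty)(z)\,dz$ is negligible.
\end{lemma}

\begin{proof}
We show that $\Theta^\tau$ nearly solves $\partial_\tau\Theta+\mathcal L\Theta=0$. Let
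\[
e_j^\tau=\big(\partial_\tau+q_j^*(-\mathrm i\partial)\big)(\chi\nu_j^\tau).
\]
We claim that $\tau\|e_j^\tau\|_2$ is negligible for $0<\tau\leq L$. Omit the indices and put $\rho=(1-\chi)\nu$. Then
\[
\tau\hat e=\tau q^*\hat\mu+\big(q(\omega_2/\omega_1)-1\big)\,\tau\omega_1^ke^{-\tau\omega_1^k}\hat\kappa^0-\tau\partial_\tau\hat\rho-\tau q^*\hat\rho .
\]
The first two terms are supported in $|\omega|\leq4$. The first is at most $Ln^C2^{-k}$, by Lemma~\ref{lem:nodes}(c) and the support of $\hat\mu$. The second is negligible by Lemma~\ref{lem:nodes}(b), since $|\hat\kappa^0|\leq1$. The third has negligible $L^2$ norm by Lemma~\ref{lem:major}(a).

For the fourth term put $V(\omega)=\tau\max(1,|\omega|)^k$, so that $V(\omega+\zeta)\leq V(\omega)(1+|\zeta|)^k$. On the support of $\hat\mu$ we have $V\leq L$. On the support of $\hat\kappa^\tau$ we have $V=\tau\omega_1^k$, so that $V^2|\hat\kappa^\tau|\leq V^2e^{-V}\leq1$. Thus $\|V^2\hat\nu\|_2\leq CL^2$. Young's inequality and \eqref{eq:chi} now give $\|V^2\widehat{\chi\nu}\|_2\leq n^C$, and hence $\|V^2\hat\rho\|_2\leq n^C$. By Lemma~\ref{lem:nodes}(c) and Cauchy--Schwarz,
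\[
\|\tau q^*\hat\rho\|_2\leq n^C\|V\hat\rho\|_2\leq n^C\|\hat\rho\|_2^{1/2}\|V^2\hat\rho\|_2^{1/2}.
\]
This is negligible, because $\|\rho\|_2$ is negligible by Lemma~\ref{lem:major}. The claim follows. As $e_j^\tau$ is supported in $\Omega_6$, the quantity $\tau\|e_j^\tau\|_1$ is negligible too.

The function $\Theta^\tau$ is of class $C^{2k}$ and is supported in $\Omega_6^J$, where $|R(y_z)|\leq C$. Lemma~\ref{lem:nodes}(a) gives $\int R(y_z)\mathcal L\Theta^\tau dz=0$. Therefore
\[
\Big|\frac d{d\tau}\int R(y_z)\Theta^\tau dz\Big|=\Big|\int R(y_z)(\partial_\tau+\mathcal L)\Theta^\tau dz\Big|\leq C\sum_j\|e_j^\tau\|_1 .
\]
We integrate from $\tau_0=8^{-k}$ to $L$. The result is negligible, since $\int_{\tau_0}^Ld\tau/\tau\leq Ck$.

It remains to treat the two ends. By \eqref{eq:kappa}, $|\hat\kappa_j^{\tau_0}-\hat\kappa_j^0|\leq2^{-k}$ and $|\hat\kappa_j^L|\leq e^{-L}$. By Fourier inversion, $\chi(\kappa_j^{\tau_0}-\kappa_j^0)$ and $\chi\kappa_j^L$ have negligible $L^1$ norms. Replacing one factor at a time, we see that the same holds for $\Theta^{\tau_0}-\Theta^0$ and $\Theta^L-\Theta^\infty$.
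\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\tilde v_j$ be equal to $1$ where $|x_j|\leq1$, and to $v_j$ elsewhere. Define the bounded functions
\[
F_j(a,b)=\int_{I_j}w(s)\,g\Big(u_0+\frac{\tilde v_j(s)(a+bx_j(s))}m\Big)ds .
\]
Since $g$ is H\"older continuous, $F(y_z)-\sum_jF_j(z_j)$ is negligible on $\Omega_6^J$. We integrate out the variables other than $z_j$, and remove $\chi$ by Lemma~\ref{lem:major}(a). This shows that
\begin{equation}\label{eq:split}
\int F(y_z)(\Theta^0-\Theta^\infty)\,dz-\sum_j\int F_j\,\kappa_j^0
\end{equation}
is negligible.

For fixed $x$, the image of the measure $\kappa_j^0\,da\,db$ under $(a,b)\mapsto a+bx$ has Fourier transform $\hat\kappa_j^0(\zeta,\zeta x)$. By \eqref{eq:kappa}, its density is $\Gamma^{-1}\gamma_j(x)\,h*\varphi$. Take $x=x_j(s)$. If $\gamma_j(x_j(s))\neq0$, then $s\in I$ and $\tilde v_j(s)=1$. Also, since $\varphi$ is even,
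\[
\int g(u_0+a/m)\,(h*\varphi)(a)\,da=\int\Delta_mg(u_0+a/m)\,h(a)\,da=\|h\|_2^2 .
\]
Using \eqref{eq:gamma} and $ds=|I|\,dx_j/(4J)$, we obtain
\[
\sum_j\int F_j\,\kappa_j^0=\frac{\|h\|_2^2}\Gamma\sum_j\int_{I_j}w(s)\gamma_j(x_j(s))\,ds\geq\frac{c\,\|h\|_2}{LM}.
\]
On the other hand, $|\int(F-R)(y_z)(\Theta^0-\Theta^\infty)\,dz|\leq4\epsilon$. By Lemma~\ref{lem:flow} and \eqref{eq:split}, it follows that $4\epsilon\geq c\|h\|_2/(LM)$ up to a negligible term. Now \eqref{eq:h} and $M=\delta m$ give the theorem.
\end{proof}

In \cite{Zap} the network is used inside a fixed point iteration, which composes it with itself many times. One might hope that solving the equation is then easier than approximating the operator. This gains at most a logarithm when the model has to serve for a full range of free terms.

\begin{corollary}
Let $T$ be a Hammerstein operator with $g$ Lipschitz, and let $\Psi:X_N\to X_N$ be a shallow model of width $n$. For $y\in2\B_N$ put $f_y=y-P_NT(y)$, so that $y$ solves the projected equation with free term $f_y$. Suppose that $\tilde y=\Psi(\tilde y)+f_y$ has a solution $\tilde y(y)$ that is continuous in $y\in2\B_N$ and satisfies $\|\tilde y(y)-y\|_\infty\leq\epsilon\leq1$. Then $\epsilon\geq cE_{N,n}(T)/\log2N$.
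\end{corollary}

\begin{proof}
Let $y'\in\B_N$. The map $y\mapsto y'+y-\tilde y(y)$ sends $2\B_N$ into itself. By Brouwer's theorem, $\tilde y(y)=y'$ for some $y$. Then
\[
\Psi(y')-P_NT(y')=(y'-y)-P_N\big(T(y')-T(y)\big),
\]
and the right side has norm at most $C\epsilon\log2N$.
\end{proof}

\section{Algorithm}\label{sec:algo}

We now answer Question~\ref{q2}. Algorithm~\ref{algo} integrates a piecewise interpolant exactly and samples the remainder. This scheme, and its gain of half an order for a single integrand, are classical \cite{Bak,Nov}. Here one set of nodes has to serve for every $y\in\B_N$ and every $t$. Fix an integer $d>r$, where $r$ is the smoothness of the kernel, and write
\[
T(y)(t)=\int_{\theta_t}^\pi H(\theta)\,d\theta,\qquad H(\theta)=G(p(\theta),t,\cos\theta)\sin\theta,
\]
where $p(\theta)=y(\cos\theta)$ and $\theta_t=\arccos\alpha(t)$.

\begin{algorithm}[ht]
\caption{A shallow model from frozen Monte Carlo nodes.}\label{algo}
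\begin{algorithmic}[1]
\Require{Kernel $G$, degree $N$, width $n\geq d+1$}
\Ensure{A shallow model $\Psi$ of width at most $n$}
\State{Divide $[0,\pi]$ into $Q=\lfloor n/(d+1)\rfloor$ equal intervals $A_i$}
\State{Let $\mathcal I$ be polynomial interpolation at $d$ equally spaced interior points of each $A_i$}
\State{Draw independent uniform points $\eta_i\in A_i$, and keep them fixed}
\State{$T_n(y)(t):=\int_{\theta_t}^\pi\mathcal IH\,d\theta+\sum_i|A_i\cap[\theta_t,\pi]|\,(H-\mathcal IH)(\eta_i)$}
\State{$\Psi:=P_NT_n$}
\end{algorithmic}
\end{algorithm}

The output is a sum of at most $n$ terms, each depending on a single point value of $y$. For a Hammerstein operator it is an ordinary network with one hidden layer and activation $g$. Below, $C^r$ denotes the H\"older class $C^{l,\beta}$ with $l+\beta=r$ and $0<\beta\leq1$.

\begin{theorem}\label{thm:upper}
Suppose that one of the following holds.
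\begin{enumerate}
\item[(i)] $T$ is a Hammerstein operator, $K$ is of class $C^\infty$, and $g$ has smoothness $r>\frac12$.
\item[(ii)] $G\in C^r([-1,1]^3)$ with $r>0$.
\end{enumerate}
Then, for all $n\geq N\geq1$,
\[
E_{N,n}(T)\leq C\,(N/n)^{r+1/2}\log^{3/2}2n .
\]
For $n\geq d+1$, Algorithm~\ref{algo} attains this bound with probability at least $\frac12$.
\end{theorem}

\begin{proof}
For $n\leq d$ the zero model suffices. Otherwise fix $y\in\B_N$ and $t$. Let $e_i=\sup_{A_i}|H-\mathcal IH|$, and define the seminorm $\|H\|_*=(Q^{-1}\sum_ie_i^2)^{1/2}$. We first prove that
\begin{equation}\label{eq:star}
\|H\|_*\leq C(N/Q)^r .
\end{equation}
Bernstein's inequality gives $|p^{(v)}|\leq N^v$ for all $v$. In case (ii) the function $H(\cdot/N)$ therefore has bounded $C^r$ norm, so each $e_i$ is at most $C(N/Q)^r$.

In case (i) write $g=\sum_{l\geq0}g_l$, where $\hat g_0=\vartheta(\cdot/2)\hat g$ and $g_l=\Delta_{2^l}g$ for $l\geq1$. Since $\hat g_l$ is supported in $|\omega|\leq2^{l+2}$, for $0\leq v\leq d$ we have
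\[
\|g_l^{(v)}\|_2\leq C2^{l(v-r)},\qquad\|g_l^{(v)}\|_\infty\leq C2^{l(v+1/2-r)} .
\]
In particular the corresponding series $H=\sum H_l$ converges uniformly. A nonconstant $p$ takes each value at most $N$ times on $[0,\pi]$, so that
\begin{equation}\label{eq:area}
\int_0^\pi\psi(p)\,|p'|\,d\theta\leq N\int_\R\psi\qquad\text{for }\psi\geq0 .
\end{equation}

We bound $\|H_l\|_*$ in two ways. In $H_l^{(d)}$, the term containing $g_l^{(d)}(p)(p')^d$ has $L^2$ norm at most $CN^d\|g_l^{(d)}\|_2$, by \eqref{eq:area}. Every other term is bounded by $CN^d\|g_l^{(v)}\|_\infty$ for some $v<d$. Taylor's formula bounds the squared interpolation error on $A_i$ by $CQ^{1-2d}\int_{A_i}|H_l^{(d)}|^2$. Hence
\[
\|H_l\|_*\leq C2^{-lr}(N2^l/Q)^d .
\]
The interpolation error is also at most $C\operatorname{osc}_{A_i}H_l$. The inequality $(a-b)^2\leq2\big|a|a|-b|b|\big|$ gives $(\operatorname{osc}_{A_i}H_l)^2\leq4\int_{A_i}|H_lH_l'|$. By \eqref{eq:area},
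\[
\int_0^\pi|H_lH_l'|\leq C\|g_l\|_\infty^2+CN\|g_l\|_2\|g_l'\|_2\leq CN2^{l(1-2r)} ,
\]
so that $\|H_l\|_*\leq C2^{-lr}(N2^l/Q)^{1/2}$. We use the first bound when $2^l\leq Q/N$, and the second otherwise. Since $\frac12<r<d$, summing over $l$ gives \eqref{eq:star}.

Now $T(y)(t)-T_n(y)(t)$ is a sum of $Q$ independent terms, the $i$th of which is at most $2\pi e_i/Q$ in absolute value. All have mean zero, except possibly the one whose interval contains $\theta_t$, and that term is at most $2\pi Q^{-1/2}\|H\|_*$. By Hoeffding's inequality, for $\lambda\geq1$,
\[
\mathbb P\big(|T(y)(t)-T_n(y)(t)|>C\lambda Q^{-1/2}(N/Q)^r\big)\leq2e^{-\lambda^2}.
\]
Both $T(y)(t)$ and $T_n(y)(t)$ are linear in $H$ with bounded norm, and Lipschitz in $\theta_t$. They are therefore H\"older continuous in $(y,t)$, uniformly in $N$, $n$ and the nodes. So, at the cost of an error $n^{-r-1/2}$, it is enough to consider an $n^{-C}$-net of $\B_N\times[-1,1]$. There is such a net with at most $e^{CN\log2n}$ points. A union bound with $\lambda=C\sqrt{N\log2n}$ gives, with probability at least $\frac12$,
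\[
\sup_{y\in\B_N}\|T(y)-T_n(y)\|_\infty\leq C(N/n)^{r+1/2}\sqrt{\log2n}.
\]
Applying $P_N$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $T$ be a Hammerstein operator with $K$ of class $C^\infty$, and let $g$ have smoothness exactly $r>\frac12$. Then, for all $n\geq N\geq N_0$,
\[
c\,(N/n)^{r+1/2}\log^{-C}2n\ \leq\ E_{N,n}(T)\ \leq\ C\,(N/n)^{r+1/2}\log^{3/2}2n .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For large $n$, apply Theorem~\ref{thm:lower} with $A=r+1$, taking for $m$ the least power of two that is at least $\frac nN\log^{10}n$. Bounded $n$ are covered by decreasing $c$, because $E_{N,n}(T)$ is nonincreasing in $n$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} also gives a converse for every Hammerstein operator. Suppose that $E_{N,n}(T)=O(n^{-r-1/2})$ for some $r>0$ and a single $N\geq N_0$. Taking $n=\lfloor m/\log^{10}m\rfloor$, we find that $\|\Delta_mg\|_{L^2(U)}=O(m^{-r}\log^Cm)$ on each compact interval $U\subset(-1,1)$. The smoothness assumed in Theorem~\ref{thm:upper}(i) is thus necessary, locally and up to logarithms.
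\end{remark}

\section{Examples}\label{sec:examples}

In both examples $K=1$, the operator is of Fredholm or Volterra type, and $U=[-\frac12,\frac12]$. We give $g$ compact support by multiplying it by $\vartheta$. On $U$, this changes $\Delta_mg$ by $O(m^{-A})$ for every $A$.

\subsection{A lacunary kernel}

For $r>0$ let
\[
g(u)=\vartheta(u)\sum_{l\geq1}l^{-2}2^{-lr}\cos(2^lu).
\]
The series converges in $C^r$. For $m=2^{l-1}$, the operator $\Delta_m$ keeps the $l$th term of the series and removes the others. Hence $\|\Delta_mg\|_{L^2(U)}\geq cm^{-r}\log^{-2}m$ for large $l$. The proof of Corollary~\ref{cor:sharp} then gives
\[
E_{N,n}(T)\geq c\,(N/n)^{r+1/2}\log^{-C}2n\qquad(n\geq N\geq1).
\]
So Theorem~\ref{thm:upper}(ii) is sharp up to logarithms for every $r>0$, and one kernel shows this for all $n\geq N$.

\subsection{A rectified kernel}

Write $u_+=\max(u,0)$, and let $g(u)=\vartheta(u)u_+^\beta$ with $\beta>0$. On each open half-line, the Fourier transform of $u_+^\beta$ is a nonzero multiple of $|\omega|^{-\beta-1}$. It follows that $\hat g(\omega)=O(|\omega|^{-\beta-1})$ and that $\varphi*u_+^\beta$ is a nonzero Schwartz function. On $U$ we have
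\[
\Delta_mg(u)=m^{-\beta}(\varphi*u_+^\beta)(mu)+O(m^{-A}).
\]
Thus $g$ has smoothness exactly $\beta+\frac12$. For $n\geq N\geq1$, the error $E_{N,n}(T)$ is therefore $(N/n)^{\beta+1}$ up to powers of $\log2n$.

For $\beta=1$ the shallow rate is $(N/n)^2$, whatever the activations. The same kernel answers Question~\ref{q3}.

\begin{theorem}\label{thm:deep}
Let $G(u,t,s)=u_+$, $N\geq1$ and $0<\epsilon\leq\frac13$. There is a ReLU network with at most $CN\log^C(N/\epsilon)$ nonzero weights that maps the Chebyshev coefficients of each $y\in\B_N$ to those of a polynomial $\Phi(y)\in X_N$ with $\|P_NT(y)-\Phi(y)\|_\infty\leq\epsilon$.
\end{theorem}

The construction combines local Taylor expansions computed by the fast Fourier transform \cite{AD}, the simulation of Boolean circuits by networks \cite{VRPS}, and medians over shifted grids, as in \cite{LSYZ}.

\begin{proof}
Let $p(\theta)=y(\cos\theta)$. In the Fredholm case $P_NT(y)$ is the constant $\int_0^\pi p_+\sin\theta\,d\theta$. In the Volterra case, its coefficients of $C_0$ and of $C_l$, for $1\leq l\leq N$, are
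\[
\frac1\pi\int_0^\pi p_+\,\theta\sin\theta\,d\theta,\qquad
\frac1{\pi l}\int_0^\pi p_+\big(\cos(l-1)\theta-\cos(l+1)\theta\big)\,d\theta .
\]
Let $d=\lceil C\log(N/\epsilon)\rceil$ with $C$ large. It is enough to compute all these integrals within $O(2^{-d})$. Let $Q$ be the power of two with $4(N+1)\leq Q<8(N+1)$, and put $\theta_i=\pi i/Q$ for $0\leq i<Q$. Linear operations can be carried out exactly by ReLU layers, since $u=u_+-(-u)_+$.

First we localize. Write $p(\theta_i+\pi x/Q)=\sum_va_{iv}x^v$ for $0\leq x\leq1$. Bernstein's inequality gives $|a_{iv}|\leq1/v!$, so keeping only the terms with $v<d$ costs $O(2^{-d})$. For fixed $v$, the vector $(a_{iv})_i$ is the real part of a discrete Fourier transform of length $2Q$, applied to a diagonal rescaling of the input. The fast Fourier transform computes all these vectors with $O(dQ\log Q)$ weights.

Next we build a network of size $d^{O(1)}$ that approximates the moments
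\[
\mathfrak m_v(a)=\int_0^1x^v\Big(\sum_{l<d}a_lx^l\Big)_+dx,\qquad0\leq v<d,
\]
within $2^{1-d}$ for all $a\in[-1,1]^d$. These functions are $d$-Lipschitz in the maximum norm. Put $\eta=4^{-d}$. For $a\in\eta\mathbb Z^d\cap[-2,2]^d$ they can be computed within $2^{-d}$ in time polynomial in $d$. Indeed, the real roots of an integer polynomial can be isolated and refined in polynomial time \cite[Chapter~10]{BPR}, and we integrate between them. This gives a Boolean circuit of size $d^{O(1)}$, which a ReLU network reproduces exactly on binary inputs.

Successive comparisons by steep ramps extract the binary digits of $\eta\lfloor u/\eta\rfloor$ from $u\in[-2,2]$, using $d^{O(1)}$ weights. The digits are exact whenever $\operatorname{dist}(u,\eta\mathbb Z)\geq\eta/(10d)$. We apply the extraction, followed by the circuit, to each of the $2d+1$ vectors
\[
a+\frac{l\eta}{2d+1}(1,\dots,1),\qquad l=0,\dots,2d .
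\]
Each coordinate violates the distance condition for at most one $l$. So at least $d+1$ of the results have error at most $d\eta+2^{-d}\leq2^{1-d}$, and the same holds for their median. The median is computed exactly by a sorting network of maxima and minima. We use one copy of this whole network for each $i$.

Lastly, on each interval $[\theta_i,\theta_i+\pi/Q]$ we replace $\sin\theta$, $\theta\sin\theta$ and $\cos l\theta$, for $l\leq N+1$, by their Taylor polynomials of degree less than $d$ in $x$. Their Taylor coefficients are $O(1/v!)$. The required integrals therefore become linear combinations of the computed moments, with total error $O(2^{-d})$. The sums for $\cos l\theta$ are evaluated for all $l$ at once by $d$ further fast Fourier transforms. The total size is $Q(d\log Q)^{O(1)}$, as claimed.
\end{proof}

\section{Conclusions}

For the Hammerstein operators of Corollary~\ref{cor:sharp}, the cost of quadrature reappears in a shallow spectral model as the width of the hidden layer. Free choice of weights and activations gains only logarithmic factors over a Monte Carlo rule, and the rate is set by the $L^2$ smoothness of the nonlinearity. The rectified kernel shows that depth can deliver the savings sought in \cite{Zap}, although Theorem~\ref{thm:deep} is an existence result and says nothing about training.

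Our lower bounds concern the worst input in $\B_N$, so they do not rule out small networks on a narrow family of trajectories. We have not determined the exact powers of the logarithm, or the optimal width when $\B_N$ is replaced by a ball in a H\"older space.

\end{document}
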